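# A Short Regret Analysis for Sleeping Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Sleeping Reinforcement Learning, the set of playable actions changes during the interaction. Drago, Mussi and Metelli (2025a) show that, when this set is drawn independently and disclosed at each stage, their algorithm S-UCBVI has regret $\widetilde{\mathcal O}(H\sqrt{SAT})$ for large $T$. Here $H$ is the horizon, $S$ and $A$ are the numbers of states and actions, and $T$ is the number of decisions. We give a short proof of this theorem for the same algorithm and the same bonuses. It consists of four lemmas, and its only concentration tool is Ville's inequality. The main step is a confidence bound that holds simultaneously for all functions above the optimal value function, which reduces optimism to a direct induction. The proof also lowers the leading constant from $512$ to $29$, and the horizon dependence of the second-order term from $H^6$ to $H^3$.

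## 1. Introduction

A Reinforcement Learning (RL) agent often finds some of its actions blocked for reasons outside its control. Drago et al. (2025a) model this through *Sleeping Markov Decision Processes* (SleMDPs). Their main upper bound (Theorem 5.2 of that paper) states that independent action availabilities, disclosed one stage at a time, leave the minimax rate of tabular RL unchanged.

**Motivation.** The original proof extends the analysis of UCBVI (Azar et al., 2017) through fourteen lemmas and some forty families of concentration events. Much of this length comes from optimism. The bonuses contain the variance of the *estimated* values, while the concentration inequalities involve the variance of the *optimal* values. To compare the two, that proof runs a regret analysis from every state and every state-action pair, inside the induction that establishes optimism. We show that this comparison can be avoided.

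**Original Contributions.** After recalling the setting in Section 2, we provide the following results.

- In Section 3, we state a regret bound for S-UCBVI (Theorem 3.1) that implies Theorem 5.2 of Drago et al. (2025a), including its constants and logarithmic factors.
- In Section 4, we compare the two analyses and observe that the last term of each bonus can be deleted.

Appendix A discusses earlier work and credits the ideas we borrow. Appendix B contains the complete proof.

## 2. The Sleeping MDPs Setting

**Notation.** Let $[\![n]\!]:=\{1,\dots,n\}$. For a distribution $p$ and a function $g$ on a finite set, we write $pg:=\sum_y p(y)g(y)$ and $\mathrm{Var}_p(g):=p[(g-pg)^2]$. Inequalities between functions are pointwise, and logarithms are natural.

**Sleeping Markov Decision Processes.** There are $S$ states and $A$ actions. The agent plays $K$ episodes of $H$ stages from the initial state $\overline s$, and $T:=KH$. In state $s$ at stage $h$, it observes a nonempty action set $\mathcal B\sim C_h(\cdot|s)$, drawn independently of the past. It then plays some $a\in\mathcal B$, earns the known reward $R_h(s,a)\in[0,1]$, and moves to $s'\sim P_h(\cdot|s,a)$. Both $C$ and $P$ are unknown.

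**Policies, Value Functions, and Optimality.** A policy selects an action $\pi_h(s,\mathcal B)\in\mathcal B$. Its value functions satisfy $V^\pi_{H+1}=0$ and:

$$Q^\pi_h(s,a)=R_h(s,a)+P_h(\cdot|s,a)V^\pi_{h+1},\qquad V^\pi_h(s)=\mathbb E_{\mathcal B\sim C_h(\cdot|s)}\big[Q^\pi_h(s,\pi_h(s,\mathcal B))\big].$$

The optimal functions $Q^*$ and $V^*$ obey the same recursion, with $\max_{a\in\mathcal B}Q^*_h(s,a)$ inside the expectation.

**Regret.** An algorithm $\mathfrak A$ that follows $\pi_k$ in episode $k$ has per-stage disclosure regret:

$$R_{\mathsf{PS}}(\mathfrak A,T):=\sum_{k\in[\![K]\!]}\big(V_1^*(\overline s)-V_1^{\pi_k}(\overline s)\big).$$

## 3. Per-Stage Disclosure: Independent Case

In this section, we recall S-UCBVI and state its guarantee. Given $\delta\in(0,1)$, let:

$$L:=\log(80HS^2A2^AT/\delta),\qquad G:=\log(HSAT).$$

**Algorithm.** Let $N_{k,h}(s)$ and $N_{k,h}(s,a)$ count the visits at stage $h$ before episode $k$, and let $\widehat C_{k,h}$ and $\widehat P_{k,h}$ be the corresponding empirical distributions. Starting from $\widehat Q_{0,h}=H-h+1$ and $\widehat V_{k,H+1}=0$, S-UCBVI computes, for $h=H,\dots,1$:

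$$\begin{aligned}
\widehat Q_{k,h}(s,a)&=\min\big\{\widehat Q_{k-1,h}(s,a),\ R_h(s,a)+\widehat P_{k,h}(\cdot|s,a)\widehat V_{k,h+1}+b^Q_{k,h}(s,a)\big\},\\
\pi_{k,h}(s,\mathcal B)&\in\arg\max_{a\in\mathcal B}\widehat Q_{k,h}(s,a),\\
\widehat V_{k,h}(s)&=\mathbb E_{\mathcal B\sim\widehat C_{k,h}(\cdot|s)}\big[\max_{a\in\mathcal B}\widehat Q_{k,h}(s,a)\big]+b^V_{k,h}(s).
\end{aligned}$$

It then plays $\pi_k$. With $s'\sim\widehat P_{k,h}(\cdot|s,a)$ and $\mathcal B\sim\widehat C_{k,h}(\cdot|s)$, the bonuses are:

$$\begin{aligned}
b^Q_{k,h}(s,a)={}&\sqrt{\frac{4L\,\mathrm{Var}_{s'}[\widehat V_{k,h+1}(s')]}{N_{k,h}(s,a)}}+\frac{7HL}{3(N_{k,h}(s,a)-1)}\\
&+\sqrt{\frac{4\,\mathbb E_{s'}[\min\{M^2/N_{k,h+1}(s'),H^2\}]}{N_{k,h}(s,a)}},\\[4pt]
b^V_{k,h}(s)={}&\sqrt{\frac{4L\,\mathrm{Var}_{\mathcal B}[\widehat Q_{k,h}(s,\pi_{k,h}(s,\mathcal B))]}{N_{k,h}(s)}}+\frac{7HL}{3(N_{k,h}(s)-1)}\\
&+\sqrt{\frac{4\,\mathbb E_{\mathcal B}[\min\{M_0^2/N_{k,h}(s,\pi_{k,h}(s,\mathcal B)),H^2\}]}{N_{k,h}(s)}},
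\end{aligned}$$

where $M^2:=2900^2H^3S^3A2^AL^3$ and $M_0^2:=1350^2H^3S^3A2^AL^3$. We call the last term of each bonus its *correction*.

**Conventions.** As in Drago et al. (2025b), a denominator $N$ or $N-1$ is replaced by $1$ when it is smaller than $1$. An empirical distribution based on no samples may be zero or any distribution. The counter $N_{k,H+1}(s)$ records the episodes that ended in $s$.

The appendix of Drago et al. (2025a) also truncates $\widehat V_{k,h}$ at $\min\{\widehat V_{k-1,h},H\}$, while their main text does not. Our proof covers both versions, taking $\widehat V_{0,h}=H$ in the truncated one.

**Theorem 3.1** (Upper Bound – Per-stage Disclosure: Independent). *Consider any SleMDP as in Section 2 and any $\delta\in(0,1)$. With probability at least $1-\delta$:*

$$R_{\mathsf{PS}}(\text{S-UCBVI},T)\le 29H\sqrt{SATLG}+267^2H^3S^3A2^AL^2G.$$

*If $T\ge H^4S^5A2^{2A}$ and $\delta=2^A/T$, then $\mathbb E[R_{\mathsf{PS}}(\text{S-UCBVI},T)]\le\widetilde{\mathcal O}(H\sqrt{SAT})$.*

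*Proof Sketch.* We split each stage into the draw of the action set and the draw of the next state. The two bonuses then have the same form, and one argument handles both.

Consider one draw, with true distribution $p$, empirical distribution $q$ from $n$ samples, and optimal continuation value $v$. Ville's inequality bounds the empirical mean of $\log(1+(pv-v)/(\theta H))$ for a grid of values $\theta\ge1$. With $pv$ held fixed, this expression can only decrease when $v$ is replaced by a larger function. Expanding the logarithm *after* this replacement gives:

$$pv\le qg+\sqrt{\frac{4L\,\mathrm{Var}_q(g)}{n}}+\frac{7HL}{3n}\qquad\text{for all }g\ge v.$$

Taking $g$ to be the algorithm's own estimate proves optimism. A single recursion then bounds the regret by a sum of variances and a sum of inverse counts. The complete proof is in Appendix B. $\square$

## 4. Discussion and Conclusions

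Table 1 compares the two guarantees. Each entry in the second row is at most the one above it, so Theorem 3.1 implies the original statement.

| | Leading term | Second-order term | Threshold on $T$ |
|---|---|---|---|
| Drago et al. (2025a, Theorem 5.2) | $512H\sqrt{SATLG}$ | $498^2H^6S^3A2^AL^2G$ | $H^{10}S^5A^42^{2A}$ |
| Theorem 3.1 | $29H\sqrt{SATLG}$ | $267^2H^3S^3A2^AL^2G$ | $H^4S^5A2^{2A}$ |

*Table 1.* Guarantees for S-UCBVI.

**Role of the Corrections.** Our proof of optimism uses only that the corrections are nonnegative. If they are deleted from the algorithm, every term involving $M$ disappears from Appendix B, and Eq. (12) becomes:

$$R_{\mathsf{PS}}\le29H\sqrt{SATLG}+2000H^3SA\max\{S,2^A\}L^2G.$$

**Future Works.** Outside the logarithm, the remaining factor $2^A$ comes from Eq. (7), which compares $\widehat C$ with $C$ one action set at a time. Greedy policies depend only on a ranking of the actions, so a finer comparison may be possible.

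## A. Related Works

**Varying Action Sets.** MDPs with stochastic action sets are studied by Boutilier et al. (2018). The algorithm and the theorem considered here are due to Drago et al. (2025a), whose proof is the only earlier one we know. Chen & Zhang (2026) give tighter bounds for episode-dependent action sets. Only excerpts of that paper were available to us, so we do not compare our proof with theirs.

The closest other analysis is that of Merlis (2024), who obtains the same leading order, up to logarithms, for a different algorithm that sees the rewards before acting. We take the splitting of each stage into two steps from that work.

**Minimax Regret Bounds for RL.** The recursion with growth factor $1+\mathcal O(1/H)$ and our use of the law of total variance follow Azar et al. (2017). Separating variances from counts with one free parameter follows Lee & Oh (2025).

Proving optimism through monotonicity is the idea behind MVP (Zhang et al., 2021), and Zamir et al. (2026) extend it to estimates that are not fully optimistic. Those works design the bonus so that the Bellman update is monotone. The update of S-UCBVI need not be monotone, so we use the monotonicity of the underlying martingale instead.

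**Confidence Bounds by Betting.** The product martingales below are standard (Waudby-Smith & Ramdas, 2024). Orabona & Jun (2024) derive from them empirical Bernstein bounds of the type introduced by Maurer & Pontil (2009). Lemma B.2 is a version that holds for all dominating functions at once and matches the constants of S-UCBVI.

## B. Proof of Theorem 3.1

We use one external result, *Ville's inequality* (Ville, 1939): a nonnegative supermartingale started at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.

If $A=1$, the regret is zero, so we assume $A\ge2$. Note that $L\ge5$ and $G\ge\log(2K)$.

### B.1. Notation

We define the constants:

$$d:=\max\{S,2^A\},\qquad\varepsilon:=\frac1{4H},\qquad\rho:=\frac{dL}{\varepsilon}=4HdL,\qquad D:=4HL.$$

**Nodes.** An episode is a path $x_1,\dots,x_{2H+1}$ that alternates between *state nodes* $(h,s)$ and *action nodes* $(h,s,a)$. The nodes $(H+1,s)$ are terminal. In total there are $(H+1)S+HSA\le2HSA$ nodes, arranged in $2H+1$ layers.

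At a non-terminal node $x$, one of at most $d$ outcomes $y$ is drawn, and the path moves to a successor $x_y$. Table 2 gives the notation for episode $k$. We omit $k$ and $x$ when they are fixed.

| Symbol | Action node $x=(h,s,a)$ | State node $x=(h,s)$ |
|---|---|---|
| outcome $y$ | $s'$ | $\mathcal B$ |
| successor $x_y$ | $(h+1,s')$ | $(h,s,\pi_{k,h}(s,\mathcal B))$ |
| distributions $p,\ q$ | $P_h(\cdot\mid s,a),\ \widehat P_{k,h}(\cdot\mid s,a)$ | $C_h(\cdot\mid s),\ \widehat C_{k,h}(\cdot\mid s)$ |
| count $n=N(x)$ | $N_{k,h}(s,a)$ | $N_{k,h}(s)$ |
| reward $r$ | $R_h(s,a)$ | $0$ |
| $U(x),\ V(x),\ W(x)$ | $\widehat Q_{k,h},\ Q^*_h,\ Q^{\pi_k}_h$ at $(s,a)$ | $\widehat V_{k,h},\ V^*_h,\ V^{\pi_k}_h$ at $s$ |
| $v(y)$ | $V^*_{h+1}(s')$ | $\max_{a\in\mathcal B}Q^*_h(s,a)$ |

*Table 2.* Common notation for the two kinds of node.

Let $u(y):=U(x_y)$ and $w(y):=W(x_y)$. Unlike $u$ and $w$, the function $v$ is deterministic and does not depend on $k$. The Bellman equations give:

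$$V(x)=r+pv,\qquad W(x)=r+pw,\qquad0\le w\le v\le H.\tag{1}$$

**Updates.** Both updates of S-UCBVI take the form:

$$U(x)=\min\{\mathrm{cap},\ r+qu+\beta(u)+\kappa\},\qquad\beta(g):=\sqrt{\frac{4L\,\mathrm{Var}_q(g)}{n}}+\frac{7HL}{3(n-1)}.\tag{2}$$

At an action node, the cap is $\widehat Q_{k-1,h}(s,a)$. At a state node, it is $+\infty$ or $\min\{\widehat V_{k-1,h}(s),H\}$, depending on the version. Since $M_0\le M$, the correction $\kappa$ satisfies:

$$0\le\kappa\le2\sqrt{q\psi/n},\qquad\psi(y):=\min\{M^2/N(x_y),H^2\}.\tag{3}$$

All estimates are nonnegative, and $U\le H$ at action nodes. At state nodes, Eq. (2) therefore gives $U\le H+H\sqrt L+7HL/3+2H\le4HL$. Hence $0\le U\le D$ everywhere.

**Inverse Counts.** Let $\mathbb E_k$ denote expectation given the history before episode $k$. Along the path of that episode, we define:

$$m(x):=\max\{N(x),L\},\qquad Z_k:=\sum_{t=1}^{2H+1}\frac1{m(x_t)}\le\frac{3H}{L}.$$

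### B.2. High Probability Events

Let $\Theta:=\{j/3:j=3,\dots,8K\}$. We denote by $\mathcal E$ the event on which the following three conditions hold. The first two are required for every episode and every non-terminal node with $n\ge1$:

$$q\log\Big(1+\frac{pf-f}{\theta}\Big)\le\frac Ln\qquad\text{for all }f\in\{v/H,\ 1-v/H\},\ \theta\in\Theta,\tag{4}$$

$$q(y)\le(1+\varepsilon)p(y)+\frac{L}{\varepsilon n}\qquad\text{for all outcomes }y,\tag{5}$$

$$\sum_{k}\mathbb E_k[Z_k]\le2\sum_kZ_k+6H.\tag{6}$$

In Eq. (4), the average is over the observed outcomes, and $\log0=-\infty$.

**Lemma B.1** (Good event). *The event $\mathcal E$ has probability at least $1-\delta$.*

*Proof.* Fix a node and a deterministic function $\varphi\ge0$ with $p\varphi\le1$. The product of $\varphi(y)$ over the outcomes observed so far at that node is a nonnegative supermartingale. By Ville's inequality, $n\cdot q\log\varphi\le L$ in all episodes, except with probability $e^{-L}$.

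The choice $\varphi=1+(pf-f)/\theta$ gives Eq. (4). The choice $\varphi=\exp(\varepsilon\mathbb 1_{\{y\}}-(\varepsilon+\varepsilon^2)p(y))$ gives Eq. (5). It is admissible because $1+(e^\varepsilon-1)p(y)\le\exp((\varepsilon+\varepsilon^2)p(y))$.

Next, let $z_k:=LZ_k/(3H)\in[0,1]$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le k}(\mathbb E_i[z_i]/2-z_i)\big)$ is a supermartingale. Ville's inequality gives Eq. (6).

We applied the inequality at most $2HSA(16K+d)+1\le80HS^2A2^AT=\delta e^L$ times, so a union bound concludes. $\square$

Summing Eq. (5) over the outcomes shows that, on $\mathcal E$ and for $n\ge1$, every function $g\ge0$ satisfies:

$$qg\le(1+\varepsilon)\,pg+\frac{\rho\max_yg(y)}{n}.\tag{7}$$

### B.3. Technical Lemmas

**Lemma B.2** (Confidence bound for dominating functions). *On $\mathcal E$, at every non-terminal node with $n\ge1$:*

$$pv\le qg+\beta(g)\quad\text{for all }g\ge v,\qquad\text{and}\qquad qv\le pv+\beta(v).$$

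*Proof.* Let $f$ be one of the two functions in Eq. (4), and let $f\le\tilde g\le1$. We set $\ell:=L/n$, $\sigma^2:=\mathrm{Var}_q(\tilde g)$ and $\eta:=pf-q\tilde g$, and we claim that:

$$\eta\le2\sigma\sqrt\ell+7\ell/3.\tag{8}$$

We may assume $\eta\in(0,1]$. Choose a multiple $\theta$ of $1/3$ such that $\tau:=\theta+\eta$ satisfies:

$$2+\sigma/\sqrt\ell\ \le\ \tau\ \le\ 7/3+\sigma/\sqrt\ell.$$

Then $1\le\theta\le7/3+\sqrt{K/20}\le8K/3$, so $\theta\in\Theta$. We obtain:

$$\ell\ \ge\ q\log\Big(1+\frac{pf-\tilde g}{\theta}\Big)\ =\ \log\frac\tau\theta+q\log\Big(1+\frac{q\tilde g-\tilde g}{\tau}\Big)\ \ge\ \frac\eta\tau-\frac{\sigma^2}{\tau^2}.$$

The first step uses Eq. (4) and $\tilde g\ge f$. The last step uses $\log(\tau/\theta)\ge1-\theta/\tau$, together with $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, which applies because $\tau\ge2$. Thus $\eta\le\ell\tau+\sigma^2/\tau$, and the two bounds on $\tau$ give Eq. (8).

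For the first statement, take $f=v/H$ and $\tilde g=\min\{g/H,1\}$, noting that truncation increases neither the mean nor the variance. For the second, take $f=\tilde g=1-v/H$. $\square$

**Lemma B.3** (Optimism). *On $\mathcal E$, in every episode, $U\ge V$ at all nodes and $u\ge v$ at all non-terminal nodes.*

*Proof.* We use induction on the episodes and, within an episode, backward induction on the layers. At terminal nodes, $U=V=0$.

Suppose that $U\ge V$ on the layer after $x$. Then $u\ge v$. This is immediate at an action node, and it follows from $u(\mathcal B)=\max_{a\in\mathcal B}\widehat Q_{k,h}(s,a)$ at a state node.

The cap in Eq. (2) is at least $V(x)$, by the initialization or by the previous episode. If $n\ge1$, Lemma B.2 gives $r+qu+\beta(u)\ge r+pv=V(x)$. If $n=0$, then $\beta(u)\ge7HL/3\ge V(x)$. In both cases, $U(x)\ge V(x)$. $\square$

**Lemma B.4** (One-step regret decomposition). *Let $0<\lambda\le1/(24HD)$. On $\mathcal E$, in every episode and at every non-terminal node:*

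$$U(x)-W(x)\le(1+2\varepsilon)\,p(u-w)+6\lambda\mathrm{Var}_p(w)+\frac{2L/\lambda+2D\rho+M}{m(x)}+2M\sum_y\frac{p(y)}{m(x_y)}.$$

*Proof.* By Lemma B.3, $0\le w\le v\le u\le D$, so all terms on the right are nonnegative. If $n<L$, the claim follows from $U(x)\le D\le D\rho/m(x)$. We therefore assume $n=m(x)\ge L\ge5$. Then:

$$\begin{aligned}
U(x)-W(x)&\le q(u-v)+(qv-pv)+p(v-w)+\beta(u)+\kappa\\
&\le(1+\varepsilon)\,p(u-w)+\frac{D\rho}{n}+\underbrace{\beta(u)+\beta(v)}_{(a)}+\underbrace{\kappa}_{(b)},
\end{aligned}\tag{9}$$

where the first line follows from Eqs. (1) and (2), and the second from Eq. (7) applied to $u-v$ and from Lemma B.2.

*Term (a).* Let $g\in\{u,v\}$. Since $0\le g-w\le u-w\le D$, we have $(g-pw)^2\le2(w-pw)^2+2D(u-w)$. Moreover, $(g-pw)^2\le D^2$. By Eq. (7) and $2(1+\varepsilon)\le3$:

$$\mathrm{Var}_q(g)\le q[(g-pw)^2]\le3\mathrm{Var}_p(w)+3D\,p(u-w)+\frac{D^2\rho}{n}.$$

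The AM-GM inequality and $n\ge5$ give $\beta(g)\le\lambda\mathrm{Var}_q(g)+(L/\lambda+3HL)/n$. Since $6\lambda D\le\varepsilon$, we get:

$$(a)\le6\lambda\mathrm{Var}_p(w)+\varepsilon\,p(u-w)+\frac{2L/\lambda+2\lambda D^2\rho+6HL}{n}.$$

*Term (b).* Since $H^2\le M^2/L$, we have $\psi(y)\le M^2/m(x_y)$. By Eq. (3), the AM-GM inequality and Eq. (7):

$$(b)\le\frac{q\psi}{M}+\frac Mn\le2M\sum_y\frac{p(y)}{m(x_y)}+\frac{M+H^2\rho/M}{n}.$$

Each of $2\lambda D^2\rho$, $6HL$ and $H^2\rho/M$ is at most $D\rho/3$. Substituting the two bounds into Eq. (9) proves the claim. $\square$

**Proof of Theorem 3.1.** We work on $\mathcal E$, which has probability at least $1-\delta$ by Lemma B.1.

Given the history before episode $k$, the path $x_1,\dots,x_{2H+1}$ is a Markov chain, and the inequality of Lemma B.4 holds at every non-terminal node. We unroll it along this chain, using $(1+2\varepsilon)^{2H}\le e$ and $U=W=0$ at terminal nodes. Together with Lemma B.3, this gives:

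$$\begin{aligned}
V_1^*(\overline s)-V_1^{\pi_k}(\overline s)&\le U(x_1)-W(x_1)\\
&\le6e\lambda\,\mathbb E_k\Big[\sum_{t=1}^{2H}\mathrm{Var}_{p_t}(w_t)\Big]+e\Big(\frac{2L}\lambda+2D\rho+3M\Big)\mathbb E_k[Z_k],
\end{aligned}\tag{10}$$

where the subscript $t$ refers to the node $x_t$.

*Sum of variances.* By Eq. (1), the process $W(x_t)+\sum_{i<t}r_i$ is a martingale whose increments have conditional variances $\mathrm{Var}_{p_t}(w_t)$. Its final value is the return of the episode, which lies in $[0,H]$. By orthogonality of the increments, the first expectation in Eq. (10) equals the variance of the return, so it is at most $H^2/4$.

*Sum of inverse counts.* Each node is visited at most once per episode, so its contribution to $\sum_kZ_k$ is at most:

$$\sum_{i=0}^{K-1}\frac1{\max\{i,L\}}\le\frac25+\log K\le G.$$

There are at most $2HSA$ nodes, and $SAG\ge2\log2$. Eq. (6) thus gives $\sum_k\mathbb E_k[Z_k]\le4HSAG+6H\le9HSAG$.

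*Choice of $\lambda$.* Summing Eq. (10) over the episodes, we obtain:

$$R_{\mathsf{PS}}\le\tfrac32e\lambda HT+9eHSAG\Big(\frac{2L}{\lambda}+2D\rho+3M\Big).\tag{11}$$

We choose $1/\lambda:=24HD+\frac13\sqrt{T/(SALG)}$, which is admissible in Lemma B.4. Eq. (11) becomes:

$$\begin{aligned}
R_{\mathsf{PS}}&\le\big(\tfrac92+6\big)eH\sqrt{SATLG}+9eHSAG\,(192H^2L^2+32H^2dL^2+3M)\\
&\le29H\sqrt{SATLG}+2000H^3SAdL^2G+75HSAMG,
\end{aligned}\tag{12}$$

where we used $d\ge4$ and $9e\le25$. From $A\le2^{A-1}$ and $L\ge5$ we get $M\le920H^2S^22^AL^2$. Since $d\le S2^A$, the last two terms of Eq. (12) add up to at most $71000\,H^3S^3A2^AL^2G$. As $71000\le267^2$, the high-probability bound follows.

*Expected regret.* Let $T\ge H^4S^5A2^{2A}$ and $\delta=2^A/T$, so that $\delta<1$ and $L=\log(80HS^2AT^2)$. The regret never exceeds $T$, so the complement of $\mathcal E$ contributes at most $\delta T=2^A$ to its expectation. The condition on $T$ gives $2^A\le H^3S^3A2^A\le H\sqrt{SAT}$. Therefore, $\mathbb E[R_{\mathsf{PS}}(\text{S-UCBVI},T)]\le\widetilde{\mathcal O}(H\sqrt{SAT})$. $\square$
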